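\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\p}{\underline{p}}
\newcommand{\ph}{\underline{\hat p}}
\newcommand{\Rt}{\tilde R}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{Recurrent-Class Equilibria in Observable Markovian Queues with Unimodal Service Rate Are of Threshold Type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study symmetric joining equilibria in an observable single server Markovian queue whose service rate depends on the queue length. Customers are identical, have linear waiting costs and are served in order of arrival. Earlier work assumes nondecreasing rates and characterizes the equilibria within a restricted class of strategies. We allow all mixed strategies and prove that every equilibrium is of threshold type on its recurrent class whenever the service rates are unimodal, and in particular when they are nondecreasing. This yields a description of all recurrent-class equilibria. The conclusion can fail if an otherwise constant rate drops in a single state, and it does not extend to transient states. For a server that switches from a low to a high rate at a given level, we show that the pure equilibrium thresholds form at most three blocks of consecutive integers. For general nondecreasing rates they can form any nonempty finite set of positive integers.
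\end{abstract}

\section{Introduction}\label{sec-intro}

Many servers change their speed with the load, either because a manager prescribes it or because workers react to congestion. In such a system the delay of a customer depends on those who join after her, even if they never overtake her. When customers see the queue and may balk, each of them must therefore anticipate the decisions of later arrivals.

It is natural to expect that customers join short queues and avoid long ones. However, if the server accelerates with congestion, a longer queue may attract more followers and offer a shorter delay. Whether this effect can sustain an equilibrium that is not of threshold type is a basic question about the model. \citet{BD} characterize the pure and mixed threshold equilibria of the Markovian queue with nondecreasing service rates. They report that a numerical search found no other equilibria, but their theorems concern threshold strategies only.

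In this paper we settle the question, under a weaker assumption on the server. We prove that if the service rates are unimodal, i.e., first nondecreasing and then nonincreasing, then every symmetric equilibrium is of threshold type on its recurrent class. The usual route to such a result is to show that the delay increases with the observed queue length under every strategy. That statement is false here, even for nondecreasing rates. Instead, we show that a non-threshold equilibrium would have a state at which the delay fails to increase, although the customer's own expected service time is at most the mean interarrival time. We then rule out such a state by combining time reversal with total positivity.

The study of joining decisions in observable queues starts with \citet{naor}, and is surveyed by \citet{HH} and \citet{H}. Besides \citet{BD}, the closest work is \citet{brooms}, who considers a first-come first-served queue with increasing service rate. Within a restricted class of decision rules, he proves that there are finitely many equilibria and that at least one is not randomized. \citet{AS} treat the related processor sharing model, in which later arrivals slow a customer down. For the server with two speeds, \citet{DB} analyze the unobservable game and \citet{AD} derive the stationary sojourn time distribution without balking. Evidence that load can both speed up and slow down service is reviewed by \citet{delasay}.

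Threshold structure cannot be taken for granted in observable queues. It can fail for general service times, where the queue length carries information on the residual service time; see \citet{AH} and \citet{kerner}. For a queue in a hidden two-phase environment, \citet{AY} obtain it under an additional condition on the stationary distribution.

The main contribution of this paper is Theorem \ref{thm-main}, which removes the restriction to threshold strategies for all unimodal service policies. There are two further contributions. First, we show that the equilibrium test of \citet{BD} for threshold strategies needs no monotonicity of the service rates. Second, for the server that switches from a low to a high rate, we prove that the delay of the last admitted customer is convex in the joining threshold above the switching level. It follows that the pure equilibria in that range form at most two intervals, as they observed numerically.

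Section \ref{sec-model} describes the model and Section \ref{sec-eq} proves the main theorem. Section \ref{sec-thr} identifies the equilibrium thresholds, and Section \ref{sec-two} treats the server with two speeds. Section \ref{sec-ex} gives two examples that delimit the main theorem, and Section \ref{sec-concl} discusses extensions.

\section{Model Description}\label{sec-model}

Potential customers arrive at a single FCFS server according to a Poisson process of rate $\lambda>0$. When $n\ge1$ customers are present, services are completed at rate $\mu_n>0$, where $M=\sup_n\mu_n<\infty$. We call the service policy \emph{unimodal} if, for every $c$, the set $\{n\ge 1:\mu_n\ge c\}$ consists of consecutive integers. This includes nondecreasing policies, nonincreasing policies, and policies that first rise and then fall.

Customers know the policy and observe the number present on arrival. A customer who joins cannot renege, receives a reward $R\ge0$ and pays $C>0$ per unit of time in the system. Balking has value zero. Let $\Rt=R/C$.

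A strategy is a sequence $\p=(p_0,p_1,\ldots)$, where $p_n$ is the probability of joining when $n$ customers are found. If everyone follows $\p$, the queue length is a birth-and-death process with birth rates $\lambda_n=\lambda p_n$ and death rates $\mu_n$. Let $W(n;\p)$ be the expected sojourn time, or delay, of a customer who finds $n$ others and joins. The strategy is a best response to itself at state $n$ if
\begin{equation}\label{eq-br}
p_n>0\ \Rightarrow\ W(n;\p)\le\Rt,\qquad\qquad p_n<1\ \Rightarrow\ W(n;\p)\ge\Rt .
\end{equation}
Let $n_0(\p)=\inf\{n:p_n=0\}$. Since $W(n;\p)\ge(n+1)/M$, condition \eqref{eq-br} forces $p_n=0$ when $n+1>\Rt M$. Hence we need only consider strategies with finitely many nonzero entries. The recurrent class of such a strategy is $\{0,\ldots,n_0(\p)\}$.

We use the two equilibrium notions of \citet{BD}. The set $\Omega$ of \emph{subgame perfect equilibria} consists of the strategies that satisfy \eqref{eq-br} for all $n$. The set $\Omega_{RC}$ of \emph{recurrent-class equilibria} consists of those that satisfy it for $n\le n_0(\p)$. In the latter case we take $p_n=0$ for all $n\ge n_0(\p)$, as is implicit in their formula for $W(n_0;\p)$. Theorem \ref{thm-main} does not depend on this convention.

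For real $x\ge0$, the \emph{threshold strategy} $\ph(x)$ has $p_n=1$ for $n<\lfloor x\rfloor$, $p_{\lfloor x\rfloor}=x-\lfloor x\rfloor$, and $p_n=0$ for $n>\lfloor x\rfloor$. It is \emph{pure} if $x$ is an integer and \emph{mixed} otherwise.

\section{Equilibrium Analysis}\label{sec-eq}

Fix a strategy $\p$. For $0\le j\le m$, let $V(j,m)$ be the expected time until the $j$-th departure, starting with $m$ customers. Then $W(n;\p)=V(n+1,n+1)$, $V(0,m)=0$, and first-step analysis gives
\begin{equation}\label{eq-V}
(\lambda_m+\mu_m)V(j,m)=1+\lambda_mV(j,m+1)+\mu_mV(j-1,m-1),\qquad 1\le j\le m.
\end{equation}
As $\lambda_m=0$ for large $m$, these equations determine $V$ recursively, with $j$ increasing and $m$ decreasing. In particular, $V$ depends continuously on each $p_n$.

Let $L_i$ be the number of customers present just before the $i$-th departure, and put $\tau_k=1/\mu_k$. We write $\PP_m$ and $\E_m$ when the initial state is $m$. Then
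\begin{equation}\label{eq-L}
V(j,m)=\sum_{i=1}^j\E_m[\tau_{L_i}].
\end{equation}
Indeed, for $j=1$ both sides solve $(\lambda_m+\mu_m)v(m)=1+\lambda_mv(m+1)$. The general case follows from the strong Markov property at the departure epochs.

In the rest of this section $N=n_0(\p)\ge1$. Define $\pi_0=1$ and, for $1\le m\le N$, positive numbers $\pi_m$ and $\sigma_m$ by
\[
\sigma_m=\pi_m\mu_m=\pi_{m-1}\lambda_{m-1}.
\]
Our main tool is the stochastic matrix
\[
S(m,k)=\PP_m(L_m=k),\qquad 1\le m,k\le N.
\]
Its $m$-th row is the distribution of the queue length just before the departure of a customer who entered in position $m$. Lemma \ref{lem-S} gives two properties of $S$. The proof uses standard arguments from reversibility \citep{kelly} and total positivity \citep{karlin}.

\begin{lemma}\label{lem-S}
For any service policy, the following hold.
\begin{itemize}
\item[i.] $\sum_{m=1}^N\sigma_mS(m,k)=\sigma_k$ for $1\le k\le N$.
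\item[ii.] Let $1\le a\le N$, and let $y\in\mathbb R^N$ satisfy $y_k\ge0$ for $k<a$ and $y_k\le0$ for $k\ge a$. If $(Sy)_n\le0$, then $(Sy)_m\le0$ for $n\le m\le N$.
\end{itemize}
\end{lemma}

\begin{proof}
i. Starting from $m$, the event $\{L_m=k\}$ occurs when the queue length follows a nearest-neighbor path $m=i_0,i_1,\ldots,i_r=k$ in $\{1,\ldots,N\}$ with exactly $m-1$ downward steps, and the next event is a departure. Such a path has exactly $k-1$ upward steps. Reversal is therefore a bijection between the paths counted in $S(m,k)$ and those counted in $S(k,m)$. If $Q$ denotes the transition rates, the contribution of a path to $\sigma_mS(m,k)$ is
\[
\mu_m\mu_k\,\frac{\pi_m\prod_{t=0}^{r-1}Q(i_t,i_{t+1})}{\prod_{t=0}^{r}(\lambda_{i_t}+\mu_{i_t})}.
\]
By detailed balance, this equals the contribution of the reversed path to $\sigma_kS(k,m)$. Thus $\sigma_mS(m,k)=\sigma_kS(k,m)$, and summing over $m$ gives the claim. The path that descends from $m$ to $1$ and then climbs to $k$ also shows that $S(m,k)>0$.

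ii. For $0\le m,i\le N$, let $P(m,i)$ be the probability that, from state $m$, the next departure leaves $i$ customers behind. Then $S(m,k)=P^m(m,k-1)$. With $\mu_0=0$, put
\[
g_m=\prod_{k=0}^{m-1}\frac{\lambda_k}{\lambda_k+\mu_k},\qquad
h_i=\frac{g_{i+1}\,\mu_{i+1}}{\lambda_{i+1}+\mu_{i+1}}\ \ (i<N),\qquad h_N=0 .
\]
We have $P(m,i)=(h_i/g_m)\mathbf 1\{i\ge m-1\}$. Hence
\[
P(m,i)P(m',j)\ge P(m,j)P(m',i)\qquad\text{for } m<m',\ i<j,
\]
because a nonzero right side requires $i\ge m'-1$, and then the two sides are equal.

For row vectors, write $\alpha\preceq\beta$ if $\alpha_i\beta_j\ge\alpha_j\beta_i$ for all $i<j$. Multiplication by $P$ preserves this relation, since
\begin{multline*}
(\alpha P)_i(\beta P)_j-(\alpha P)_j(\beta P)_i\\
=\sum_{m<m'}(\alpha_m\beta_{m'}-\alpha_{m'}\beta_m)\bigl(P(m,i)P(m',j)-P(m,j)P(m',i)\bigr).
\end{multline*}
Let $\delta_m$ be the unit mass at $m$, where $1\le m<N$. The vector $\delta_{m+1}P$ vanishes below $m$, so $\delta_m\preceq\delta_{m+1}P$. Multiplying $m$ times by $P$ gives $\delta_mP^m\preceq\delta_{m+1}P^{m+1}$. This says that $r_k=S(m+1,k)/S(m,k)$ is nondecreasing in $k$. Therefore $r_ky_k\le r_ay_k$ for all $k$, and $(Sy)_{m+1}\le r_a(Sy)_m$. The claim follows by induction on $m$.
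\end{proof}

For $1\le n\le N$ put
\[
w_n=V(n,n)=W(n-1;\p),\qquad d_n=w_n-w_{n-1},\qquad s_n=V(n,n)-V(n-1,n),
\]
with $w_0=0$. Thus $w_n$ is the delay of a customer who enters in position $n$, and $s_n$ is her own expected service time. By \eqref{eq-L}, $s_n=(S\tau)_n$.

\begin{lemma}\label{lem-d}
For any service policy, $d_N=1/\mu_N$ and
\begin{align}
\mu_nd_n-\lambda_nd_{n+1}&=1-\lambda_ns_{n+1}, &&1\le n<N,\label{eq-local}\\
\sigma_nd_n&=\sum_{m=n}^N\pi_m-\sum_{m=n+1}^N\sigma_ms_m, &&1\le n\le N.\label{eq-sum}
\end{align}
\end{lemma}

\begin{proof}
Take $j=m=n$ in \eqref{eq-V}. For $n=N$ we get $\mu_Nd_N=1$. For $n<N$, substituting $V(n,n+1)=w_{n+1}-s_{n+1}$ gives \eqref{eq-local}. Multiplied by $\pi_n$, this reads $\sigma_nd_n-\sigma_{n+1}d_{n+1}=\pi_n-\sigma_{n+1}s_{n+1}$. Summing, and using $\sigma_Nd_N=\pi_N$, gives \eqref{eq-sum}.
\end{proof}

The next proposition holds for every strategy, and it is the only step that uses unimodality.

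\begin{proposition}\label{prop-key}
Let the service policy be unimodal and let $1\le n\le N$. If $s_n\le1/\lambda$, then $d_n>0$.
\end{proposition}

\begin{proof}
Let
\[
c=\max\Bigl\{\frac1\lambda,\ \min_{n\le k\le N}\tau_k\Bigr\}.
\]
By unimodality, $\{1\le k\le N:\tau_k\le c\}$ is an interval $\{a,\ldots,b\}$, and $b\ge n$ by the choice of $c$. Write $\tau_k=c+y_k+z_k$, where
\[
y_k=(\tau_k-c)\mathbf 1\{k\le b\},\qquad z_k=(\tau_k-c)\mathbf 1\{k>b\}\ge0 .
\]
Then $s_m=c+(Sy)_m+(Sz)_m$. Since $s_n\le c$ and $z\ge0$, we have $(Sy)_n\le0$. The vector $y$ has the sign pattern required in Lemma \ref{lem-S}(ii), so $s_m\le c+(Sz)_m$ for all $m\ge n$. By Lemma \ref{lem-S}(i) and $\sigma_k\tau_k=\pi_k$,
\[
\sum_{m=n+1}^N\sigma_ms_m\le c\sum_{m=n+1}^N\sigma_m+\sum_{k=1}^N\sigma_kz_k
=c\sum_{m=n+1}^b\sigma_m+\sum_{k=b+1}^N\pi_k .
\]
Substituting in \eqref{eq-sum}, we obtain
\[
\sigma_nd_n\ge\sum_{m=n}^b\pi_m-c\sum_{m=n+1}^b\sigma_m .
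\]
If $c=1/\lambda$, then $c\sigma_m=p_{m-1}\pi_{m-1}\le\pi_{m-1}$, and the right side is at least $\pi_b>0$. Otherwise $c\le\tau_m$ for $n\le m\le N$. Then $c\sigma_m\le\pi_m$, and the right side is at least $\pi_n>0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm-main}
Let the service policy be unimodal, and let $\p$ satisfy \eqref{eq-br} for all $n<n_0(\p)$. Then $p_n=1$ for all $n\le n_0(\p)-2$. Consequently, every $\p\in\Omega_{RC}$ is a pure or mixed threshold strategy, and every $\p\in\Omega$ coincides with a threshold strategy on its recurrent class.
\end{theorem}

\begin{proof}
Let $N=n_0(\p)$. Suppose that $p_k<1$ for some $k\le N-2$, and take the largest such $k$. Since $p_0,\ldots,p_{N-1}$ are positive, \eqref{eq-br} gives $w_n\le\Rt$ for $0\le n\le N$. Since $p_k<1$, it also gives $w_{k+1}=\Rt$. Therefore
\[
d_{k+1}\ge0\ge d_{k+2}.
\]
As $d_N>0$, we must have $k+2\le N-1$. The maximality of $k$ now implies $p_{k+1}=1$. Equation \eqref{eq-local} with $n=k+1$ becomes
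\[
1-\lambda s_{k+2}=\mu_{k+1}d_{k+1}-\lambda d_{k+2}\ge0 .
\]
By Proposition \ref{prop-key}, $d_{k+2}>0$, which is a contradiction.
\end{proof}

\section{Pure and mixed threshold strategies}\label{sec-thr}

It remains to decide which thresholds are equilibria. For nondecreasing service rates, \citet[Proposition 1]{BD} show by coupling that the delay is monotone in the observed queue length under a threshold strategy; see also \citet{brooms}. The following argument shows that the shape of the service policy plays no role in this property.

\begin{proposition}\label{prop-mono}
For any service policy and any nonincreasing strategy $\p$ with $n_0(\p)<\infty$, the delay $W(n;\p)$ is strictly increasing in $n\ge0$.
\end{proposition}

\begin{proof}
We show that $\Delta(j,m)=V(j,m)-V(j-1,m-1)$ is positive for $1\le j\le m$. This is clear for $j=1$. For $m\ge n_0(\p)$, \eqref{eq-V} gives $\Delta(j,m)=1/\mu_m$.

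Let $2\le j\le m<n_0(\p)$ and $t=V(j,m)-V(j-1,m)>0$. Equation \eqref{eq-V} at $(j,m)$ and at $(j-1,m-1)$ reads
\begin{align*}
1&=\mu_m\Delta(j,m)+\lambda_m\bigl(t-\Delta(j,m+1)\bigr),\\
1&=\mu_{m-1}\Delta(j-1,m-1)+\lambda_{m-1}\bigl(t-\Delta(j,m)\bigr).
\end{align*}
Subtracting, we get
\[
(\mu_m+\lambda_{m-1})\Delta(j,m)=\mu_{m-1}\Delta(j-1,m-1)+\lambda_m\Delta(j,m+1)+(\lambda_{m-1}-\lambda_m)t .
\]
Since $\lambda_{m-1}\ge\lambda_m$, positivity follows by induction, with $j$ increasing and $m$ decreasing. The case $j=m$ is the claim.
\end{proof}

For an integer $N\ge0$ and $0\le\theta\le1$, define
\[
f_N(\theta)=W(N;\ph(N+\theta)),\qquad F(0)=0,\qquad F(N+1)=f_N(1).
\]
Thus $F(N)$ is the delay of a customer who takes the last available position under the pure threshold $N$. By \eqref{eq-V}, $f_N$ is continuous and
\begin{equation}\label{eq-ends}
f_N(0)=F(N)+\frac1{\mu_{N+1}} .
\end{equation}
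Since $F(N)\ge N/M$, the integer $N^*=\max\{N:F(N)\le\Rt\}$ is well defined and at most $\Rt M$.

\begin{theorem}\label{thm-all}
For any service policy, $\ph(x)\in\Omega_{RC}$ if and only if one of the following holds for an integer $N\ge0$:
\begin{itemize}
\item[i.] $x=N$ and $F(N)\le\Rt\le F(N)+1/\mu_{N+1}$;
\item[ii.] $x=N+\theta$ with $0<\theta<1$, and $f_N(\theta)=\Rt$.
\end{itemize}
At least one such $x$ exists, and each of these strategies belongs to $\Omega$. If the policy is unimodal, then $\Omega_{RC}$ has no other elements.
\end{theorem}

\begin{proof}
By Proposition \ref{prop-mono}, for $x=N$ the conditions \eqref{eq-br} at the states $N-1$ (if $N\ge1$) and $N$ imply those at all other states. By \eqref{eq-ends} they are equivalent to (i). For $x=N+\theta$, the condition at state $N$ is (ii), and it again implies all the others.

If $f_{N^*}(0)\ge\Rt$, then (i) holds for $N^*$. Otherwise $f_{N^*}(0)<\Rt<f_{N^*}(1)$, and (ii) has a solution by continuity. The last statement is Theorem \ref{thm-main}.
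\end{proof}

For nondecreasing rates, (i) and (ii) are the tests in Theorems 1 and 2 of \citet{BD}. Their Theorem 1 also lists the requirement $N\ge(\Rt-1/M)\mu_1$, which must be dropped. For instance, let $\mu_n=2$ for $n\le23$, $\mu_n=5$ for $n>23$, and $\Rt=8.5$. Then $N=16$ satisfies (i), although $(\Rt-1/M)\mu_1=16.6$. A valid bound for nondecreasing rates is $N\ge\Rt\mu_1-1$, since $f_N(0)\le(N+1)/\mu_1$.

For nondecreasing rates, the values of $F$ also locate the mixed equilibria. The reason is that a higher threshold shortens delays. This property, and the resulting existence of a pure equilibrium, go back to \citet{brooms}. We include a proof that identifies when the decrease is strict.

\begin{lemma}\label{lem-f}
Let the service policy be nondecreasing. If $\mu_1=\mu_{N+1}$, then $f_N\equiv(N+1)/\mu_1$. Otherwise $f_N$ is strictly decreasing.
\end{lemma}

\begin{proof}
The first statement follows from \eqref{eq-L}. For the second, note that $N\ge1$. Take independent uniform variables $U_{i,k}$ on $(0,1)$, for $1\le i,k\le N+1$. Starting with $N+1$ customers, we can generate the departure levels for all $\theta$ at once by setting $L_0=N+2$ and
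\[
L_i=\min\Bigl\{k\ge L_{i-1}-1:\ U_{i,k}>\frac{\lambda_k}{\lambda_k+\mu_k}\Bigr\},\qquad 1\le i\le N+1.
\]
Only $\lambda_N=\lambda\theta$ depends on $\theta$. By induction, each $L_i$ is nondecreasing in $\theta$, so each $\tau_{L_i}$ is nonincreasing.

Let $\theta<\theta'$. With positive probability, all $U_{i,N}$ lie strictly between $\lambda\theta/(\lambda\theta+\mu_N)$ and $\lambda\theta'/(\lambda\theta'+\mu_N)$, and $U_{i,k}>\lambda/(\lambda+\mu_k)$ for all $i$ and all $k<N$. On this event $L_{N+1}=1$ under $\theta$, and $L_{N+1}=N+1$ under $\theta'$. Since $\tau_1>\tau_{N+1}$, \eqref{eq-L} gives $f_N(\theta)>f_N(\theta')$.
\end{proof}

\begin{theorem}\label{thm-inc}
For a nondecreasing service policy, $\Omega_{RC}$ consists exactly of the following strategies:
\begin{itemize}
\item[i.] $\ph(N)$, for each $N$ with $F(N)\le\Rt\le F(N)+1/\mu_{N+1}$;
\item[ii.] one strategy $\ph(x)$ with $N<x<N+1$, for each $N$ with $F(N+1)<\Rt<F(N)+1/\mu_{N+1}$;
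\item[iii.] all $\ph(x)$ with $N<x<N+1$, if $\mu_{N+1}=\mu_1$ and $\Rt=(N+1)/\mu_1$.
\end{itemize}
Moreover, $\ph(N^*)$ is an equilibrium.
\end{theorem}

\begin{proof}
The list follows from Theorem \ref{thm-all}, Lemma \ref{lem-f} and \eqref{eq-ends}. Finally, $F(N^*)\le\Rt<F(N^*+1)\le f_{N^*}(0)$, so $N^*$ satisfies (i).
\end{proof}

Monotonicity of the rates places no restriction on the gaps between the pure equilibria.

\begin{proposition}\label{prop-any}
Let $\Rt=1$ and let $A$ be a nonempty finite set of positive integers. There is a nondecreasing service policy for which $A$ is the set of pure equilibrium thresholds, for all sufficiently large $\lambda$.
\end{proposition}

\begin{proof}
Let $a=\min A$ and $b=\max A$. For $a\le n\le b$, set $\mu_n=n+\frac14$ if $n\in A$ and $\mu_n=n-\frac14$ otherwise. Set $\mu_n=\mu_a$ for $n<a$ and $\mu_n=\mu_b$ for $n>b$. This policy is nondecreasing, so $F(N)\ge N/\mu_N$ for $N\ge1$ by \eqref{eq-L}. Also, $F(N)\to N/\mu_N$ as $\lambda\to\infty$, because under $\ph(N)$ we have $\PP_N(L_1=\cdots=L_N=N)\ge(\lambda/(\lambda+M))^{N-1}$.

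If $N<a$, then $F(N)+1/\mu_{N+1}=(N+1)/\mu_a<1$. If $N>a$ and $N\notin A$, then $F(N)\ge N/\mu_N>1$. Neither case gives an equilibrium. If $N\in A$, then $F(N)<1$ for large $\lambda$, and
\[
F(N)+\frac1{\mu_{N+1}}\ge1-\frac1{4N+1}+\frac1{N+5/4}>1 . \qedhere
\]
\end{proof}

\section{Threshold service rate policy}\label{sec-two}

We now let $\mu_n=\mu_l$ for $n\le T$ and $\mu_n=\mu_h$ for $n>T$, where $T\ge1$ and $\mu_l<\mu_h$. In their numerical study of this policy, \citet[Section 7]{BD} find that $F$ first falls and then rises above $T$, and that the pure equilibria there occupy one or two intervals. We prove that more than two intervals never occur.

The proof rests on a formula for $F$, which we obtain from a duality of the kind introduced by \citet{siegmund}. Consider the random walk on $\mathbb Z$ that moves from $k$ to $k+1$ with probability $q_k$, and to $k-1$ otherwise, where
\[
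q_k=\frac{\mu_l}{\lambda+\mu_l}\quad(k\le T),\qquad\qquad q_k=\frac{\mu_h}{\lambda+\mu_h}\quad(k>T).
\]
Let $\zeta_0,\zeta_1,\ldots$ be independent, with $\zeta_K$ distributed as the number of downward steps that the walk makes, starting from $T+K$, before it first reaches $T+K+1$. This number is infinite if that state is never reached. In particular, the usual count of first passage paths gives
\[
\PP(\zeta_0=j)=\frac1{j+1}\binom{2j}{j}q_T^{\,j+1}(1-q_T)^j,\qquad j=0,1,\ldots,
\]
with any remaining mass at infinity. Put $Z_0=0$ and $Z_K=\zeta_0+\cdots+\zeta_{K-1}$.

\begin{proposition}\label{prop-conv}
For every integer $K\ge0$,
\begin{equation}\label{eq-F}
F(T+K)=\frac{T+K}{\mu_h}+\Bigl(\frac1{\mu_l}-\frac1{\mu_h}\Bigr)\E(T-Z_K)^+ .
\end{equation}
Moreover, $F$ is convex on $\{T,T+1,\ldots\}$.
\end{proposition}

\begin{proof}
Let $N=T+K$. Under $\ph(N)$, put $e_i(k)=\PP_N(L_i\le k)$ for $1\le i\le N$ and $k\le N$. By \eqref{eq-L},
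\begin{equation}\label{eq-Fe}
F(N)=\frac N{\mu_h}+\Bigl(\frac1{\mu_l}-\frac1{\mu_h}\Bigr)\sum_{i=1}^Ne_i(T).
\end{equation}
We have $e_i(N)=1$, and $e_i(k)=0$ for $k\le N-i$.

Let $N-i<k<N$, so that $i\ge2$ and $k\ge1$. The queue visits $k$ between departures $i-1$ and $i$ exactly when $L_{i-1}-1\le k\le L_i$. Since $L_i\le k-1$ implies $L_{i-1}\le k+1$, this event has probability $e_{i-1}(k+1)-e_i(k-1)$. Given the visit, $L_i=k$ with probability $q_k$. Hence $e_i(k)-e_i(k-1)=q_k\bigl(e_{i-1}(k+1)-e_i(k-1)\bigr)$, that is,
\[
e_i(k)=q_k\,e_{i-1}(k+1)+(1-q_k)\,e_i(k-1).
\]
This recursion and the boundary values determine $e_i(k)$, by induction on $i$ and then on $k$. They are also satisfied by the probability that the walk, started at $k$, reaches $N$ using at most $i-1$ upward steps. The two quantities are therefore equal.

By the strong Markov property, the number of upward steps needed to reach $N$ from $T$ is distributed as $K+Z_K$, where we count it as infinite if $N$ is never reached. Thus
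\[
\sum_{i=1}^Ne_i(T)=\sum_{i=1}^{T+K}\PP(K+Z_K\le i-1)=\E(T-Z_K)^+,
\]
and \eqref{eq-F} follows from \eqref{eq-Fe}.

Next, $\zeta_{K+1}$ is stochastically at most $\zeta_K$. To see this, run walks from $T+K$ and $T+K+1$, using a common uniform variable at each step, and compare their displacements. The displacements have the same parity, so they cannot cross without meeting. When they are equal, the second walk moves up whenever the first does, because $q_k$ is nondecreasing. Hence the second displacement reaches $+1$ no later than the first. A passage that takes $t$ steps contains $(t-1)/2$ downward steps, which proves the ordering.

Finally, let
\[
D_K=\E(T-Z_K)^+-\E(T-Z_{K+1})^+=\E\min\{\zeta_K,(T-Z_K)^+\}.
\]
Since $Z_{K+1}\ge Z_K$, and $Z_K$ is independent of $\zeta_K$ and of $\zeta_{K+1}$,
\[
D_{K+1}\le\E\min\{\zeta_{K+1},(T-Z_K)^+\}\le D_K .
\]
By \eqref{eq-F}, the increments of $F$ are nondecreasing from $T$ onward.
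\end{proof}

\begin{theorem}\label{thm-two}
Under the service policy $(T,\mu_l,\mu_h)$, the following hold.
\begin{itemize}
\item[i.] The pure equilibrium thresholds $N\ge T$ form at most two intervals of integers. The set of all pure equilibrium thresholds is a union of at most three intervals.
\item[ii.] The pure equilibrium thresholds form a single interval for every $\Rt\ge0$ if and only if
\begin{equation}\label{eq-single}
(\mu_h-\mu_l)\,\E\min\{\zeta_0,T\}\le\mu_l .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
i. By Theorem \ref{thm-inc}, the pure equilibrium thresholds $N\ge T$ form the set
\[
\{N\ge T:F(N)\le\Rt\}\setminus\{N\ge T:F(N)<\Rt-1/\mu_h\}.
\]
By convexity, this is a difference of two intervals. For $N\le T$ we have $F(N)=N/\mu_l$. Thus a threshold $N<T$ is an equilibrium exactly when $\Rt\mu_l-1\le N\le\Rt\mu_l$, which adds at most one interval.

ii. By \eqref{eq-F}, condition \eqref{eq-single} is equivalent to $F(T+1)\ge F(T)$. Suppose that it holds. By convexity, $F$ is then nondecreasing on $\{0,1,\ldots\}$. So is $G(N)=F(N)+1/\mu_{N+1}$, which equals $F(N+1)$ for $N<T$ and $F(N)+1/\mu_h$ for $N\ge T$. Hence $\{N:F(N)\le\Rt\le G(N)\}$ is an interval.

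Suppose instead that $F(T+1)<F(T)$, and take $\Rt=F(T)+1/\mu_h$. Then $T$ is an equilibrium threshold and $T+1$ is not. Since $F(T+1)\le\Rt$, we have $N^*\ge T+1$. By Theorem \ref{thm-inc}, $N^*$ is an equilibrium threshold, so the equilibria do not form an interval.
\end{proof}

Three intervals occur in the computations of \citet[Table 1]{BD}. For $\lambda=3$, $\mu_l=2$, $\mu_h=5$, $T=23$ and $\Rt=8.5$, they report the pure equilibria $\{16,17\}\cup\{25\}\cup\{36,37\}$.

\section{Examples of non-threshold equilibria}\label{sec-ex}

The first example shows that unimodality cannot be omitted from Theorem \ref{thm-main}, even if the service rate is constant outside one state.

\begin{example}\label{ex-dip}
Let $\lambda=1/9$, $\mu_2=1/35$, and $\mu_n=1$ for $n\ne2$. Consider
\[
\p^{\varepsilon}=(1,1,\varepsilon,1,1,1,1,1,0,0,\ldots).
\]
We first compute the delays at $\varepsilon=0$. By \eqref{eq-L}, $V(n,n)=n+34H_n$, where $H_n$ is the expected number of $i\le n$ with $L_i=2$, starting from $n$. In the states $1,3,4,\ldots,7$ the next transition is a departure with probability $q=0.9$. In particular, $H_1=0.1$.

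For $n\ge2$, let $B$ be the number of customers who join before the queue first reaches $2$. By that time there have been $n-2+B$ departures. The conditional mean of the number of $i\le n$ with $L_i=2$ is therefore $1.1$ if $B=0$, is $1$ if $B=1$, and is $0$ if $B\ge2$. When $B=1$, the arrival occurs in one of the states $3,\ldots,n$. Noting that nobody joins in state $8$, we obtain
\begin{align*}
H_n&=1.1\,q^{n-2}+0.1\,(n-2)\,q^{n-1},\qquad 2\le n\le6,\\
H_7&=1.1\,q^5+0.4\,q^6+0.1\,q^5 .
\end{align*}
For $n\ge8$, \eqref{eq-V} gives $V(n,n)=V(n-1,n-1)+1$. To three decimals, the delays are as follows.
\begin{center}
\small
\begin{tabular}{|c|ccccccccc|}
\hline
$n$&0&1&2&3&4&5&6&7&8\\
\hline
$W(n;\p^0)$&4.400&39.400&39.414&39.251&38.957&38.569&38.320&39.320&40.320\\
\hline
\end{tabular}
\end{center}
Thus $W(n;\p^0)<W(2;\p^0)<W(8;\p^0)$ for all $n\le7$ with $n\ne2$. By continuity, these inequalities persist for small $\varepsilon>0$, and the delay continues to increase beyond $n=8$. With $\Rt=W(2;\p^\varepsilon)$, the strategy $\p^\varepsilon$ satisfies \eqref{eq-br} at every state. Its recurrent class is $\{0,\ldots,8\}$, on which it is not of threshold type.
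\end{example}

The second example shows that the restriction to the recurrent class is needed, even for the policy of Section \ref{sec-two}.

\begin{example}\label{ex-trans}
Let $\lambda=1$, $\mu_1=1/13$, $\mu_n=1$ for $n\ge2$, and $\p=(0,0,1,1,0,0,\ldots)$. Starting from $n$, the event $L_i=1$ with $i\le n$ occurs exactly when $i=n$ and nobody joins before that departure. This has probability $1$ for $n=1$, $1/2$ for $n=2$, and $1/4$ for $n\ge3$. By \eqref{eq-L},
\[
W(0;\p)=13,\qquad W(1;\p)=8,\qquad W(n;\p)=n+4\quad(n\ge2).
\]
For $\Rt=7.5$, the strategy $\p$ is a subgame perfect equilibrium that is not a threshold strategy. Its recurrent class is $\{0\}$, in agreement with Theorem \ref{thm-main}.
\end{example}

If $p_0$ and $p_1$ in Example \ref{ex-trans} are replaced by small positive numbers, the states $0,1,2$ become recurrent and the delay still decreases on them. Hence the delay need not be monotone on the recurrent class of an arbitrary strategy, even for nondecreasing service rates.

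\section{Conclusion and Extensions}\label{sec-concl}

For the observable Markovian queue with identical customers and unimodal service rates, we have shown that every symmetric equilibrium is of threshold type on its recurrent class. A search over thresholds therefore finds all recurrent-class equilibria. For nondecreasing rates, finitely many values of $F$ identify the pure equilibria and the unit intervals that contain mixed ones. For a server that switches from a low to a high rate, convexity of $F$ above the switching level limits the pure equilibria to three intervals.

The proof of Theorem \ref{thm-main} uses Poisson arrivals, through the birth-and-death structure, and linear waiting costs, through Lemma \ref{lem-d}. We have not treated renewal arrivals, nonlinear costs or heterogeneous customers. It would also be of interest to determine exactly which service policies admit only threshold recurrent-class equilibria for all $\lambda$ and $\Rt$. This class contains the unimodal policies and excludes the policy of Example \ref{ex-dip}.

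\end{document}
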